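# An ADMM with a Sawtooth Penalty: Optimal $O(1/n^2)$ End-of-Cycle Residuals for Convex Problems with One Smooth Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) is a standard solver for minimizing $f(x)+g(Ax)$ with convex $f$ and $g$. For Lipschitz continuous $\nabla g$, Tian and Yuan showed that a decreasing penalty parameter gives an ergodic $O(1/n^2)$ rate for a restricted primal-dual gap. In practice the method is stopped on optimality residuals, and the best bounds we know for the full residual of ADMM-type methods are of order $1/n$. Under the same assumptions, we let the penalty increase within cycles of doubling length and drop between them. At the end of every cycle, $n=2^s-1$, the primal residual, the dual residual and the smallest subgradient of the objective are then all $O(1/n^2)$, and $o(1/n^2)$ on each fixed problem. No momentum, averaging or prescribed horizon is used. In high dimension, this worst-case order is optimal among deterministic methods with proximal and gradient oracles. Among penalty sequences fixed in advance, no nonincreasing one attains it, and none attains it at every iteration. We also treat a strongly convex block, and give a backtracking version that needs no problem constants and adapts to error bounds.

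**Keywords.** Convex programming, Alternating direction method of multipliers, Penalty parameter, Optimality residual, Convergence rate, Lower bounds

## 1 Introduction

Many models in imaging, statistics and learning take the form

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+g(Ax),\tag{1.1}$$

where $f$ and $g$ are convex, $A\in\mathbb R^{m\times d}$, and each term is easy to handle separately. The ADMM of [6, 7], surveyed in [2], introduces the constraint $Ax-y=0$ with a multiplier $\lambda$ and treats the two terms in turn. With penalties $\sigma_n>0$ and a positive semidefinite matrix $Q$, its $n$-th iteration is

$$\begin{cases}
x_n=\operatorname*{argmin}_x\Big\{f(x)+\dfrac{\sigma_n}{2}\Big\|Ax-y_{n-1}+\dfrac{\lambda_{n-1}}{\sigma_n}\Big\|^2+\dfrac{\sigma_n}{2}\|x-x_{n-1}\|_Q^2\Big\},\\[2mm]
y_n=\operatorname*{argmin}_y\Big\{g(y)+\dfrac{\sigma_n}{2}\Big\|Ax_n-y+\dfrac{\lambda_{n-1}}{\sigma_n}\Big\|^2\Big\},\\[2mm]
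\lambda_n=\lambda_{n-1}+\sigma_n(Ax_n-y_n).
\end{cases}\tag{1.2}$$

The choice $Q=0$ gives the classical method, and $Q=\|A\|^2I-A^TA$ gives a linearized one.

With a constant penalty, the ergodic rate of (1.2) is $O(1/n)$ [9]. Tian and Yuan [26] assumed that $\nabla g$ is $1/\gamma$-Lipschitz and that $A$ has full column rank. Following Chambolle and Pock [3], they applied the update

$$\sigma\leftarrow\sigma/\sqrt{1+\gamma\sigma}\tag{1.3}$$

once every fixed number of iterations. Their main result [26, Theorem 4.1] is an $O(1/n^2)$ bound on a restricted primal-dual gap at a weighted average of the iterates.

Stopping tests use different quantities. The experiments in [26] terminate on the distance from $0$ to $\partial F(x_n)$, and they compare the primal and dual residuals of the current iterate with a curve proportional to $1/n^2$. The theorem covers neither quantity. A bound of this order on $\operatorname{dist}(0,\partial F(x_n))$ is also stronger than one on the objective. For bounded iterates it implies an $O(1/n^2)$ objective error by convexity, while such an objective error yields only an $O(1/n)$ gradient, even when $f=0$.

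Later work has mainly strengthened the bounds on objective values, gaps and feasibility. Xu [29] obtained an ergodic $O(1/n^2)$ rate with one strongly convex block. Nonergodic rates of that order, under strong convexity or smoothness, were obtained by adding momentum or averaging steps to the iteration [11, 23, 27, 31]; see [4] for recent primal-dual methods. Tang and Toh [25] observed that increasing penalties give $O(1/n^2)$ for the objective and primal feasibility, but that dual feasibility may fail to follow.

For the full optimality residual, the constant-penalty ADMM has the rate $O(1/\sqrt n)$ [10]. Regularity assumptions [5, 8] and Halpern-type modifications [14, 24] give $O(1/n)$ or $o(1/n)$. These results are often stated as rates of order $1/n^2$ for the *squared* residual. We know of no better sublinear order for an ADMM under the assumptions of [26].

For gradient methods, an $O(1/n^2)$ residual is available. One runs an accelerated method and then a second method designed to reduce the gradient [15, 19], or one solves a sequence of regularized problems [18]. The coefficients in [15, 19] run backward in time, a feature explained in [16], and this motivates the direction in which we move the penalty.

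In this paper we show that the iteration (1.2) reaches the same order through its penalties alone. Let $R$ be the initial distance to the solution set. For convex $f,g$ with $1/\gamma$-Lipschitz $\nabla g$ and $A^TA+Q\succ0$, we prove the following.

* With an explicit sawtooth penalty, a subgradient of $F$ at $x_n$ has norm at most $204R/(\gamma n^2)$ whenever $n=2^s-1$. The norm is the one induced by $(A^TA+Q)^{-1}$. The primal and dual residuals have the same order, so the squared residuals are $O(1/n^4)$. On each fixed problem, $O$ improves to $o$ (Theorem 4.1). The gap estimate of [26] is recovered without averaging (Theorem 4.2).
* Primal and dual feasibility have the same end-of-cycle rate when the second block is strongly convex instead of smooth (Theorem 5.1). This addresses the difficulty raised in [25].
* With backtracking, $\gamma$ need not be known, and the method becomes faster under an unknown error bound (Theorem 5.2).
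* The worst-case order is optimal for deterministic methods in high dimension (Theorem 6.1). Every predetermined nonincreasing penalty sequence, including (1.3), has worst-case residual $\Omega(1/n)$ at $x_n$. For predetermined penalties, a restriction to a subsequence is unavoidable (Theorem 6.2).

Section 2 states the algorithm, Section 3 proves convergence, and Section 4 derives the rates. Section 5 contains the two extensions, and Section 6 gives the lower bounds and conclusions.

## 2 An ADMM with a Sawtooth Penalty

**Assumption.** The function $f:\mathbb R^d\to(-\infty,\infty]$ is closed, proper and convex. The function $g:\mathbb R^m\to\mathbb R$ is convex and differentiable, and $\nabla g$ is $1/\gamma$-Lipschitz. The solution set $X^*$ of (1.1) is nonempty. The matrix $Q$ is symmetric positive semidefinite, and $H:=A^TA+Q$ is positive definite.

A closed convex constraint on $x$ can be included in $f$, so this covers the setting of [26]. We write $F^*$ for the optimal value. By [1, Theorem 18.15], for all $y,y'$,

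$$\frac\gamma2\|\nabla g(y')-\nabla g(y)\|^2\le g(y')-g(y)-\langle\nabla g(y),y'-y\rangle\le\frac1{2\gamma}\|y'-y\|^2.\tag{2.1}$$

> **Algorithm 1: ADMM with a sawtooth penalty.**
>
> Choose $x_0$ and $y_0$, and set $\lambda_0=\nabla g(y_0)$. For $n=1,2,\dots$, perform (1.2) with
> $$\sigma_n=\frac{24}{\gamma j_n},\qquad j_n:=2^{\lfloor\log_2n\rfloor+1}-n.\tag{2.2}$$

**Remark 2.1.** The integer $j_n$ counts down to the next power of two:

$$\{j_n\}:\qquad 1\ \mid\ 2,\,1\ \mid\ 4,\,3,\,2,\,1\ \mid\ 8,\,7,\dots,1\ \mid\ \cdots$$

We call each group a *cycle*. The cycles end at the indices in

$$\mathcal N:=\{n:j_n=1\}=\{1,3,7,15,\dots\}.$$

A cycle begins with a penalty of order $1/(\gamma n)$, as in (1.3), which lets the primal variables move quickly. The penalty then rises to $24/\gamma$. The rise is gradual enough to reduce the primal residual while the dual residual stays small.

**Remark 2.2.** Every iteration of (1.2) gives $\lambda_n=\nabla g(y_n)$, by the optimality condition for $y_n$. One preliminary iteration from an arbitrary triple therefore provides a valid starting point.

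## 3 Convergence

We use the saddle function

$$\mathcal L(x,\lambda):=f(x)+\langle Ax,\lambda\rangle-g^*(\lambda)=\inf_y\{f(x)+g(y)+\langle\lambda,Ax-y\rangle\},\tag{3.1}$$

which satisfies $\sup_\lambda\mathcal L(x,\lambda)=F(x)$. To treat all matrices $Q$ at once, put

$$B:=\begin{pmatrix}A\\Q^{1/2}\end{pmatrix},\qquad w_n:=\begin{pmatrix}y_n\\Q^{1/2}x_n\end{pmatrix},\qquad\Lambda_n:=\begin{pmatrix}\lambda_n\\0\end{pmatrix},$$

so that $B^TB=H$. For $n\ge1$ define

$$p_n:=\sigma_n(w_{n-1}-w_n),\qquad q_n:=Bx_n-w_n=\frac{\Lambda_n-\Lambda_{n-1}}{\sigma_n},$$

$$\ell_n:=\mathcal L(x_n,\lambda_n)=f(x_n)+g(y_n)+\langle\lambda_n,Ax_n-y_n\rangle.$$

The optimality condition for $x_n$ reads

$$B^T(p_n-\Lambda_n)\in\partial f(x_n).\tag{3.2}$$

Thus $B^Tp_n\in\partial f(x_n)+A^T\lambda_n$ is the usual dual residual, and $\|q_n\|=\|Ax_n-y_n\|$ is the size of the primal residual. The subgradient inequality for (3.2) gives

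$$\ell_n-\mathcal L(x,\lambda_n)\le\langle p_n,B(x_n-x)\rangle\qquad\text{for all }x.\tag{3.3}$$

Since $\lambda_n=\nabla g(y_n)$ for all $n\ge0$, the smoothness of $g$ yields

$$-\langle p_n,q_n\rangle\ge\gamma\sigma_n^2\|q_n\|^2,\qquad F(x_n)-\ell_n\le\frac{\|q_n\|^2}{2\gamma},\qquad\|\nabla g(Ax_n)-\lambda_n\|\le\frac{\|q_n\|}{\gamma}.\tag{3.4}$$

The first of these is the cocoercivity inequality $\langle\lambda_n-\lambda_{n-1},y_n-y_{n-1}\rangle\ge\gamma\|\lambda_n-\lambda_{n-1}\|^2$, which follows from (2.1).

We begin with three estimates that hold for arbitrary penalties. The second is a form of the augmented Lagrangian descent estimate used for the nonconvex ADMM, as in [12]. The third sharpens the residual monotonicity of He and Yuan [10] by a cocoercivity term.

**Lemma 3.1.** *Let $x^*\in X^*$, $w^*=Bx^*$, $t=1/\sigma_n$ and $e=\gamma\sigma_n$. For $n\ge1$,*

$$2t(\ell_n-F^*)+\|w_n-w^*\|^2+t^2\|p_n\|^2+2e\|q_n\|^2\le\|w_{n-1}-w^*\|^2.\tag{3.5}$$

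*For $n\ge2$,*

$$2t(\ell_n-\ell_{n-1})+t^2\|p_n\|^2-\|q_n\|^2\le\|q_{n-1}\|^2,\tag{3.6}$$

$$t^2\|p_n\|^2+(1+2e)\|q_n\|^2\le t^2\|p_{n-1}\|^2+\|q_{n-1}\|^2.\tag{3.7}$$

*Proof.* Write $a=tp_n=w_{n-1}-w_n$ and $q=q_n$. By (3.4), $\langle a,q\rangle\le-e\|q\|^2$. Take $x=x^*$ in (3.3) and use $\mathcal L(x^*,\lambda_n)\le F^*$ to get

$$\begin{aligned}
2t(\ell_n-F^*)&\le2\langle a,q\rangle+2\langle a,w_n-w^*\rangle\\
&=2\langle a,q\rangle+\|w_{n-1}-w^*\|^2-\|w_n-w^*\|^2-\|a\|^2.
\end{aligned}$$

This proves (3.5).

For $n\ge2$, put $a'=tp_{n-1}$, $q'=q_{n-1}$ and $v=q-a$. Then $B(x_n-x_{n-1})=v-q'$. Choosing $y=y_{n-1}$ in (3.1) shows that

$$\mathcal L(x_{n-1},\lambda_n)\le\ell_{n-1}+\langle q,q'\rangle/t.$$

Together with (3.3) at $x=x_{n-1}$, this gives

$$\begin{aligned}
2t(\ell_n-\ell_{n-1})&\le2\langle a,v-q'\rangle+2\langle q,q'\rangle=2\langle a,v\rangle+2\langle v,q'\rangle\\
&\le2\langle a,v\rangle+\|v\|^2+\|q'\|^2=\|q\|^2-\|a\|^2+\|q'\|^2,
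\end{aligned}$$

which is (3.6).

Finally, apply the monotonicity of $\partial f$ to (3.2) at the indices $n$ and $n-1$. After multiplication by $t$, it reads $\langle a-a'-q,v-q'\rangle\ge0$. Hence

$$0\ge2\langle v+a',v-q'\rangle=\|v\|^2+\|v+a'-q'\|^2-\|a'\|^2-\|q'\|^2.$$

Since $\|v\|^2\ge\|a\|^2+(1+2e)\|q\|^2$, we obtain (3.7). □

Next we record how the weights in (2.2) accumulate.

**Lemma 3.2.** *Let $J_n:=j_1+\dots+j_n$ and $J_0:=0$. Then $J_n\ge n(n+5)/6$, with equality for $n\in\mathcal N$. Moreover, $j_{n+1}^2\le6J_n$ for $n\ge1$.*

*Proof.* Let $M$ be a power of two. Between $n=M-1$ and $n=2M-1$, both $J_n$ and $n(n+5)/6$ increase by $M(M+1)/2$. This proves the equality by induction. On this range their difference has the decreasing increments $j_n-(n+2)/3$ and vanishes at both ends, so it is nonnegative. Lastly, $j_{n+1}^2\le(n+1)^2\le n(n+5)$ for $n\ge1$. □

Set $\tau:=\gamma/24$, so that $1/\sigma_n=\tau j_n$. For $n\ge1$, real $J\ge0$ and $j\ge1$, define

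$$W_n(J,j):=2\tau J(\ell_n-F^*)+\frac{\tau^2J^2}{2}\|p_n\|^2+\Big(\frac{J^2}{2j^2}+\frac Jj\Big)\|q_n\|^2,\tag{3.8}$$

and put $W_0(0,1):=0$.

**Lemma 3.3.** *Let $x^*\in X^*$, $w^*=Bx^*$ and $j=j_n$. Suppose that either $n=1$ and $J=0$, or $n\ge2$ and $4j^2\le25J$. Then, for every $j'\ge\max\{1,j-1\}$,*

$$\|w_n-w^*\|^2+W_n(J+j,j')\le\|w_{n-1}-w^*\|^2+W_{n-1}(J,j).\tag{3.9}$$

*Proof.* The function (3.8) is nonincreasing in its second argument, so we may take $j'=\max\{1,j-1\}$. Let $k=J/j$ and $k'=(J+j)/j'$. In Lemma 3.1 we have $t=\tau j$ and $e=24/j$.

Add (3.5), $k$ times (3.6), and $k^2/2$ times (3.7). For $n=1$ we have $k=0$, and only (3.5) is used. The sum shows that the right-hand side of (3.9) is at least

$$\begin{aligned}
&\|w_n-w^*\|^2+2(k+1)t(\ell_n-F^*)+\Big(\frac{k^2}{2}+k+1\Big)t^2\|p_n\|^2\\
&\qquad+\Big(\frac{k^2}{2}-k+e(k^2+2)\Big)\|q_n\|^2.
\end{aligned}$$

Here $(k+1)t=\tau(J+j)$ and $k^2/2+k+1\ge(k+1)^2/2$. Comparing the coefficients of $\|q_n\|^2$, it remains to verify

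$$j\,(k'^2+2k'-k^2+2k)\le48(k^2+2).\tag{3.10}$$

If $j=1$, then $k'=k+1$ and the left-hand side is $6k+3$, so (3.10) holds.

If $j\ge2$, then $k'=k+1+\delta$ with $\delta=(k+1)/(j-1)$. We have $j\le25k/4$, $j\delta\le2(k+1)$ and $\delta\le k+1$. The left-hand side of (3.10) is therefore

$$\begin{aligned}
j(6k+3)+j\delta(2k+4+\delta)&\le\tfrac{25}{4}k(6k+3)+2(k+1)(3k+5)\\
&\le44k^2+35k+10.
\end{aligned}$$

The polynomial $4k^2-35k+86$ has negative discriminant, and (3.10) follows. □

**Theorem 3.1.** *Let the iterates be generated by Algorithm 1, and let $x^*\in X^*$ and $w^*=Bx^*$. Put*

$$W_n:=W_n(J_n,j_{n+1}),\qquad V_n:=\|w_n-w^*\|^2+W_n.$$

*Then $\{V_n\}$ is nonincreasing and $V_0=\|w_0-w^*\|^2$. For $n\ge1$,*

$$W_n\ge2\tau J_n\big(F(x_n)-F^*\big)+\frac{\tau^2J_n^2}{2}\|p_n\|^2+\frac{J_n^2}{4j_{n+1}^2}\|q_n\|^2\ge0.\tag{3.11}$$

*For $n\in\mathcal N$,*

$$\tau^2\|p_n\|^2+\|q_n\|^2\le\frac{2V_{n-1}}{J_n^2}.\tag{3.12}$$

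*Proof.* By Lemma 3.2, we may apply Lemma 3.3 with $J=J_{n-1}$ and $j'=j_{n+1}$. This gives $V_n\le V_{n-1}$.

The second inequality of (3.4) implies

$$2\tau J_n(\ell_n-F^*)\ge2\tau J_n\big(F(x_n)-F^*\big)-\frac{J_n}{24}\|q_n\|^2.\tag{3.13}$$

Lemma 3.2 gives $J_n/24\le J_n^2/(4j_{n+1}^2)$, which proves (3.11).

If $n\in\mathcal N$, Lemma 3.3 also permits $j'=1$, and so $W_n(J_n,1)\le V_{n-1}$. By (3.13),

$$W_n(J_n,1)\ge\tfrac12J_n^2\big(\tau^2\|p_n\|^2+\|q_n\|^2\big).$$

This proves (3.12). □

Combining (3.11) with Lemma 3.2, we obtain for every $n\ge1$

$$F(x_n)-F^*\le\frac{72V_n}{\gamma n^2},\qquad\|p_n\|\le\frac{204\sqrt{V_n}}{\gamma n^2},\qquad\|q_n\|\le\frac{12\sqrt{V_n}}{n},\qquad\|w_n-w^*\|\le\sqrt{V_n}.\tag{3.14}$$

**Theorem 3.2.** *The sequence $\{(x_n,y_n,\lambda_n)\}$ generated by Algorithm 1 converges to $(x^\infty,Ax^\infty,\nabla g(Ax^\infty))$ for some $x^\infty\in X^*$. With the choice $x^*=x^\infty$, we have $V_n\to0$.*

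*Proof.* By (3.14), $\{w_n\}$ is bounded and $Bx_n-w_n\to0$. Since $B$ is injective, $\{x_n\}$ is bounded. Its cluster points are solutions, because $F(x_n)\to F^*$ and $F$ is closed.

Let $x'$ and $x''$ be two cluster points. The sequence $\{V_n\}$ converges for each choice of $x^*$, and $W_n$ does not depend on that choice. Hence $\|w_n-Bx'\|^2-\|w_n-Bx''\|^2$ converges. Along the two subsequences its limits are $-\|B(x'-x'')\|^2$ and $\|B(x'-x'')\|^2$, so $x'=x''$. Thus $x_n\to x^\infty$. The limits of $y_n$ and $\lambda_n$ follow from $q_n\to0$ and $\lambda_n=\nabla g(y_n)$.

Now take $x^*=x^\infty$. Then $V_n$ and $W_n$ have a common limit $V_\infty\ge0$. For $\theta\in[0,1]$, (3.8) gives

$$W_n(\theta J_n,j_{n+1})=\theta W_n-\theta(1-\theta)U_n,\qquad U_n:=\frac{\tau^2J_n^2}{2}\|p_n\|^2+\frac{J_n^2}{2j_{n+1}^2}\|q_n\|^2.$$

By (3.11), $0\le U_n\le2W_n$. Therefore

$$(2\theta^2-\theta)W_n\le W_n(\theta J_n,j_{n+1})\le\theta W_n.\tag{3.15}$$

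Fix $N\ge1$, and put $J_n'=J_n-J_N/25$ for $n\ge N$. Then $4j_{n+1}^2\le24J_n\le25J_n'$, so Lemma 3.3 applies to these shifted weights. With the upper bound in (3.15), it yields

$$W_n(J_n',j_{n+1})\le\|w_N-w^*\|^2+\tfrac{24}{25}W_N\qquad(n\ge N).$$

Since $J_n'/J_n\to1$, (3.15) shows that the left-hand side tends to $V_\infty$ as $n\to\infty$. Letting $N\to\infty$ afterwards gives $V_\infty\le\frac{24}{25}V_\infty$. Hence $V_\infty=0$. □

## 4 Worst-case $O(1/n^2)$ Rate of the Residual

We measure optimality and the initial distance by

$$\mathcal R(x):=\inf\{\|v\|_{H^{-1}}:v\in\partial F(x)\},\qquad R:=\min_{x^*\in X^*}\big(\|y_0-Ax^*\|^2+\|x_0-x^*\|_Q^2\big)^{1/2}.\tag{4.1}$$

Thus $R=\operatorname{dist}(w_0,BX^*)$ and $\operatorname{dist}(0,\partial F(x))\le\|H\|^{1/2}\mathcal R(x)$. For $A=I$ and $Q=0$, which is the splitting used for the LASSO in [26], $\mathcal R(x)$ equals $\operatorname{dist}(0,\partial F(x))$.

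The iterates provide a computable upper bound on $\mathcal R$. Let

$$\xi_n:=p_n+\begin{pmatrix}\nabla g(Ax_n)-\lambda_n\\0\end{pmatrix}.\tag{4.2}$$

By (3.2), $B^T\xi_n\in\partial F(x_n)$. Since $BH^{-1}B^T$ is an orthogonal projector, $\mathcal R(x_n)\le\|\xi_n\|$.

**Theorem 4.1** (Residual rate at the end of each cycle). *Under the Assumption of Section 2, the iterates of Algorithm 1 satisfy, for every $n\in\mathcal N$,*

$$\mathcal R(x_n)\le\|\xi_n\|\le\frac{204\,R}{\gamma\,n(n+5)},\tag{4.3}$$

$$\|p_n\|\le\frac{204\,R}{\gamma\,n(n+5)},\qquad\|Ax_n-y_n\|\le\frac{9R}{n(n+5)}.\tag{4.4}$$

*For each fixed problem and starting point, all these quantities are $o(1/n^2)$ as $n\to\infty$ in $\mathcal N$.*

*Proof.* Use the last inequality of (3.4), the Cauchy–Schwarz inequality, (3.12), and $J_n=n(n+5)/6$. They give

$$\begin{aligned}
\|\xi_n\|\le\|p_n\|+\frac{\|q_n\|}{\gamma}&=\frac{24\tau\|p_n\|+\|q_n\|}{\gamma}\\
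&\le\frac{\sqrt{577}\,\sqrt{2V_{n-1}}}{\gamma J_n}\le\frac{204\sqrt{V_{n-1}}}{\gamma\,n(n+5)}.
\end{aligned}$$

Inequality (3.12) also gives $\|q_n\|\le6\sqrt{2V_{n-1}}/(n(n+5))$.

If $x^*$ attains the minimum in (4.1), then $V_{n-1}\le R^2$, which proves (4.3) and (4.4). If instead $x^*=x^\infty$, then $V_{n-1}\to0$ by Theorem 3.2, which proves the last assertion. □

**Remark 4.1.** After any number $N$ of iterations, the last completed cycle ends at some $n\ge N/2$. Returning that iterate guarantees $\mathcal R(x_n)\le816R/(\gamma N^2)$. The budget $N$ need not be known in advance.

We now compare with the measure in [26], the restricted gap

$$\mathcal G_{\mathcal B_1\times\mathcal B_2}(x,\lambda):=\sup_{\lambda'\in\mathcal B_2}\mathcal L(x,\lambda')-\inf_{x'\in\mathcal B_1}\mathcal L(x',\lambda).$$

The next result shows that the new penalty rule retains the orders of [26, Theorems 4.1 and 4.2].

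**Theorem 4.2** (Gap and dual variable). *Let $x^*$ attain the minimum in (4.1), and put $\lambda^*=\nabla g(Ax^*)$. Let $\mathcal B_1$ be a bounded set containing a solution, and put $\rho=\sup_{x\in\mathcal B_1}\|x-x^*\|_H$. Then the iterates of Algorithm 1 satisfy, for every $n\ge1$,*

$$\mathcal G_{\mathcal B_1\times\mathbb R^m}(x_n,\lambda_n)\le\frac{R(276R+204\rho)}{\gamma n^2},\qquad\|\lambda_n-\lambda^*\|\le\frac{24R}{\gamma n}.\tag{4.5}$$

*Proof.* For $x\in\mathcal B_1$, (3.3) and (3.4) give

$$F(x_n)-\mathcal L(x,\lambda_n)\le\frac{\|q_n\|^2}{2\gamma}+\langle p_n,q_n+w_n-Bx\rangle\le\frac{\|q_n\|^2}{2\gamma}+(R+\rho)\|p_n\|.$$

The first bound now follows from (3.14).

Since $-A^T\lambda^*\in\partial f(x^*)$, (2.1) implies $\frac\gamma2\|\nabla g(Ax_n)-\lambda^*\|^2\le F(x_n)-F^*$. By (3.14) and (3.4), both $\|\nabla g(Ax_n)-\lambda^*\|$ and $\|\nabla g(Ax_n)-\lambda_n\|$ are at most $12R/(\gamma n)$. This proves the second bound. □

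## 5 Two Extensions

### 5.1 A Strongly Convex Block

Consider the problem

$$\min\{\phi(u)+\psi(v):Cu+Dv=b\},\tag{5.1}$$

where $\phi$ and $\psi$ are closed, proper and convex, $\psi$ is $\mu$-strongly convex, and $D\ne0$. Neither function needs to be smooth. The classical ADMM with penalties $\beta_n$ is

$$\begin{cases}
u_n\in\operatorname*{argmin}_u\big\{\phi(u)+\langle\pi_{n-1},Cu\rangle+\frac{\beta_n}{2}\|Cu+Dv_{n-1}-b\|^2\big\},\\[1mm]
v_n=\operatorname*{argmin}_v\big\{\psi(v)+\langle\pi_{n-1},Dv\rangle+\frac{\beta_n}{2}\|Cu_n+Dv-b\|^2\big\},\\[1mm]
\pi_n=\pi_{n-1}+\beta_n(Cu_n+Dv_n-b).
\end{cases}\tag{5.2}$$

We transfer Theorem 4.1 through the known equivalence between the ADMM for a problem and for its dual; see [30].

**Theorem 5.1.** *Suppose that (5.1) has a KKT point with multiplier $\pi^*$ and that the $u$-subproblems have solutions. Put $\gamma=\mu/\|D\|^2$ and $\beta_n=\gamma j_n/24$. Choose any $\pi_0$, and let $v_0$ minimize $\psi(v)+\langle\pi_0,Dv\rangle$. Then, for every $n\in\mathcal N$, we have $0\in\partial\psi(v_n)+D^T\pi_n$ and*

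$$\|Cu_n+Dv_n-b\|\le\frac{204\|\pi_0-\pi^*\|}{\gamma n^2},\qquad\operatorname{dist}\big(0,\partial\phi(u_n)+C^T\pi_n\big)\le\frac{9\|C\|\,\|\pi_0-\pi^*\|}{n^2}.$$

*Proof.* Define $f(x)=\phi^*(-C^Tx)+\langle b,x\rangle$ and $g(y)=\psi^*(-D^Ty)$. With $A=I$ and $Q=0$, these satisfy the Assumption of Section 2, and $\pi^*$ minimizes $f+g$. Put

$$x_n=\pi_{n-1}+\beta_n(Cu_n+Dv_{n-1}-b),\qquad y_n=\pi_n,\qquad\lambda_n=-Dv_n.$$

The optimality conditions in (5.2) are $-C^Tx_n\in\partial\phi(u_n)$ and $-D^Ty_n\in\partial\psi(v_n)$. They imply $b-Cu_n\in\partial f(x_n)$ and $\lambda_n=\nabla g(y_n)$, and the latter also holds for $n=0$. Furthermore,

$$x_n=y_{n-1}-\beta_n(\lambda_{n-1}+b-Cu_n),\qquad\lambda_n=\lambda_{n-1}+(x_n-y_n)/\beta_n.$$

These relations characterize (1.2) with $\sigma_n=1/\beta_n$, so the sequence is generated by Algorithm 1. Here $p_n=b-Cu_n-Dv_n$ and $-C^T(x_n-y_n)\in\partial\phi(u_n)+C^T\pi_n$. The claims follow from (4.4). □

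### 5.2 Unknown Constants and Error Bounds

We return to (1.1). The proofs of Theorem 3.1 and of (4.3) use the value of $\gamma$ only through (2.2) and (3.4), and (3.4) can be checked during the computation. This allows backtracking and restarting on the residual, two devices familiar from gradient methods [13, 18, 21]. Here a restart resets only the counter in (2.2) and keeps the current iterate.

> **Algorithm 2: Sawtooth ADMM with backtracking.**
>
> Choose a starting point as in Algorithm 1 and any $\gamma_0,\eta_0>0$. Put $\eta_s=2^{-s}\eta_0$, and start with $\hat\gamma=\gamma_0$ and $s=1$.
>
> A *run* performs Algorithm 1 from the current triple, with $\hat\gamma$ in place of $\gamma$ and with the counter starting at $n=1$. After each iteration:
>
> 1. Test the inequalities
> $$\begin{aligned}\langle\lambda_n-\lambda_{n-1},y_n-y_{n-1}\rangle&\ge\hat\gamma\|\lambda_n-\lambda_{n-1}\|^2,\\ 2\hat\gamma\|\nabla g(Ax_n)-\lambda_n\|&\le\|Ax_n-y_n\|.\end{aligned}\tag{5.3}$$
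> If either fails, discard this one iteration, halve $\hat\gamma$, and begin a new run.
> 2. Otherwise, if $n\in\mathcal N$, $n\ge7$ and $\|\xi_n\|\le\eta_s$, record $z_s=x_n$, increase $s$ by one, and begin a new run.

Each iteration requires one additional evaluation of $\nabla g$.

**Theorem 5.2.** *Let the Assumption of Section 2 hold, and let $0<\varepsilon<\eta_0$. Put*

$$\underline\gamma=\min\{\gamma_0,\gamma/4\},\qquad K=\log_2(\gamma_0/\underline\gamma),\qquad S=\lceil\log_2(\eta_0/\varepsilon)\rceil.$$

*Algorithm 2 discards at most $K$ iterations in total. It records a point $z_S$ with $\mathcal R(z_S)\le\varepsilon$ after $N_\varepsilon$ iterations, discarded ones included, where*

$$N_\varepsilon\le7(S+K)+472\sqrt{\frac{R}{\underline\gamma\,\varepsilon}}.\tag{5.4}$$

*Let $x^*$ attain the minimum in (4.1). Suppose in addition that, for some $c>0$ and $\alpha\in(0,1]$,*

$$\min_{z\in X^*}\|x-z\|_H\le c\,\mathcal R(x)^\alpha\qquad\text{whenever }\|x-x^*\|_H\le2R.\tag{5.5}$$

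*Then*

$$N_\varepsilon\le7(S+K)+\frac{276}{\sqrt{\underline\gamma}}\Big(\sqrt{R/\eta_0}+\sqrt c\sum_{s=1}^{S-1}\eta_s^{-(1-\alpha)/2}\Big).\tag{5.6}$$

*Proof.* The tests (5.3) hold whenever $\hat\gamma\le\gamma/2$. Hence $\hat\gamma\ge\underline\gamma$ throughout, and at most $K$ iterations are discarded.

By convexity, $F(x_n)-\ell_n\le\langle\nabla g(Ax_n)-\lambda_n,Ax_n-y_n\rangle$. Therefore (5.3) implies all three inequalities in (3.4) with $\hat\gamma$ in place of $\gamma$. Theorem 3.1 and (4.3) then apply to the accepted iterations of each run. In particular, the distance from $w$ to any point of $BX^*$ does not increase from the start of one run to the start of the next.

Let $R_s$ be the value of $\operatorname{dist}(w,BX^*)$ when $z_s$ is recorded, and let $R_0=R$. Then $R_s\le R$, and every run with target $\eta_s$ starts within distance $R_{s-1}$ of $BX^*$. By (4.3), such a run ends no later than the first $n\in\mathcal N$ with

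$$n\ge\max\Big\{7,\sqrt{204R_{s-1}/(\hat\gamma\eta_s)}\Big\}.$$

Its length is thus at most $7+2\sqrt{204R_{s-1}/(\hat\gamma\eta_s)}$.

Among the runs with a given target, $\hat\gamma$ is halved from each run to the next, so the square roots form a geometric series. There are at most $S+K$ runs altogether. Since $\eta_s=\eta_{s-1}/2$ and $2\sqrt{408}/(1-2^{-1/2})<138$, we get

$$N_\varepsilon\le7(S+K)+\frac{138}{\sqrt{\underline\gamma}}\,\Sigma,\qquad\Sigma:=\sum_{s=0}^{S-1}\sqrt{R_s/\eta_s}.\tag{5.7}$$

From $R_s\le R$ and $\eta_{S-1}>\varepsilon$, we have $\Sigma\le(1-2^{-1/2})^{-1}\sqrt{R/\varepsilon}$. This proves (5.4).

Now assume (5.5). When $z_s$ is recorded, $J_n\ge J_7=14$, so (3.12) gives $\|q_n\|\le R_{s-1}/8$. Consequently $\|z_s-x^*\|_H\le2R$, and (5.5) yields

$$R_s\le c\,\eta_s^\alpha+R_{s-1}/8.$$

It follows that

$$\sqrt{R_s/\eta_s}\le\sqrt c\,\eta_s^{-(1-\alpha)/2}+\tfrac12\sqrt{R_{s-1}/\eta_{s-1}}.$$

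Summing over $1\le s\le S-1$ shows that $\Sigma$ is at most twice the expression in parentheses in (5.6). Inserting this into (5.7) completes the proof. □

**Remark 5.1.** As $\varepsilon\to0$, the bound (5.6) is $O(\varepsilon^{-(1-\alpha)/2})$ for $\alpha<1$, and $O\big((1+\sqrt{c/\underline\gamma})\log(1/\varepsilon)\big)$ for $\alpha=1$. The algorithm uses none of $\gamma$, $R$, $c$ and $\alpha$. Any finite quotient $\gamma_0=\|y-y'\|/\|\nabla g(y)-\nabla g(y')\|$ ensures $\underline\gamma=\gamma/4$.

The LASSO satisfies (5.5) with $\alpha=1$. Indeed, its $(\partial F)^{-1}$ is a polyhedral multifunction, and such maps are locally upper Lipschitz [22]. This gives (5.5) for small residuals, and the boundedness of the region gives it for the others.

## 6 Lower Bounds

In this section $A=I$ and $Q=0$, so that $\mathcal R(x)=\operatorname{dist}(0,\partial F(x))$.

### 6.1 Arbitrary Deterministic Methods

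An oracle call at a point $z$ with a parameter $t>0$ returns

$$f(z),\quad g(z),\quad\nabla g(z),\quad\operatorname{prox}_{tf}(z),\quad\operatorname{prox}_{tg}(z).$$

One ADMM iteration takes two calls. The following proof adapts the standard chain construction and resisting oracle [20, 28] to the residual.

**Theorem 6.1.** *Let $\gamma,R>0$, $N\ge1$ and $d\ge2N+3$. Consider any deterministic method that makes $N$ oracle calls and returns a point $\hat x$. There is a problem on $\mathbb R^d$ satisfying the Assumption of Section 2, with $\operatorname{dist}(0,X^*)=R$, for which*

$$\mathcal R(\hat x)\ge\frac{R}{\gamma(N+2)^2}.$$

*Proof.* Let $u_0,\dots,u_{N+1}$ be orthonormal vectors, to be chosen below. Write $x^{(i)}=\langle u_i,x\rangle$ and $a=R/\sqrt{N+2}$. Define

$$\begin{aligned}
\mathcal U&=\{x:x^{(0)}=a,\ x^{(i)}=x^{(i+1)}\text{ for odd }i\le N\},\\
\mathcal V&=\{x:x^{(i)}=x^{(i+1)}\text{ for even }i\le N\}.
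\end{aligned}$$

Let $f$ be the indicator function of $\mathcal U$, and let

$$g(x)=\frac{1}{2\gamma}\operatorname{dist}(x,\mathcal V)^2=\frac1{4\gamma}\sum_{i\le N,\ i\text{ even}}\big(x^{(i)}-x^{(i+1)}\big)^2.$$

The solutions are the points with $x^{(i)}=a$ for all $i$, so $\operatorname{dist}(0,X^*)=R$.

The answer to a call at $(z,t)$ is determined by $z$, $t$ and the projections of $z$ onto $\mathcal U$ and $\mathcal V$. These projections average disjoint pairs of neighboring coordinates, and the first also sets coordinate $0$ to $a$. Hence, if $k\ge1$ and $z^{(i)}=0$ for all $i\ge k$, the answer depends only on $z$, $t$ and $u_0,\dots,u_k$.

Fix $u_0$. When the $k$-th query is made, choose $u_k$ orthogonal to $u_0,\dots,u_{k-1}$ and to the first $k$ query points. Finally, choose $u_{N+1}$ orthogonal to the earlier vectors, all query points and $\hat x$. The dimension permits these choices. All answers are consistent with the resulting problem, and $\hat x^{(N+1)}=0$.

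If $\hat x\notin\mathcal U$, then $\mathcal R(\hat x)=\infty$. Otherwise, let $h=-\sum_{i=0}^{N+1}\lceil i/2\rceil u_i$. This vector is parallel to $\mathcal U$, and $\|h\|\le(N+2)^{3/2}/2$. Every $v\in\partial F(\hat x)$ satisfies

$$\langle v,h\rangle=\langle\nabla g(\hat x),h\rangle=\frac1{2\gamma}\sum_{i\le N,\ i\text{ even}}\big(\hat x^{(i)}-\hat x^{(i+1)}\big)=\frac{a}{2\gamma}.$$

Hence $\|v\|\ge a/(\gamma(N+2)^{3/2})=R/(\gamma(N+2)^2)$. □

### 6.2 Penalties Fixed in Advance

Fix $\gamma$ and a positive sequence $\{\sigma_n\}$. Let $E_N$ be the supremum of $\gamma\mathcal R(x_N)/R$ for the iteration (1.2). The supremum is over all problems satisfying the Assumption of Section 2 and all starting points with $\lambda_0=\nabla g(y_0)$ and $R>0$. For the sequence (2.2), Theorem 4.1 gives $E_N\le204/N^2$ on $\mathcal N$.

The next proof uses the overshoot caused by a long step, as Kornowski and Shamir [17] did for gradient descent.

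**Theorem 6.2.** *(a) If $\sigma_1\ge\dots\ge\sigma_N$, then $E_N\ge1/(2N+1)$.*

*(b) Every positive sequence $\{\sigma_n\}$ satisfies $\sum_NE_N=\infty$. In particular, no bound $E_N=O(N^{-r})$ with $r>1$ can hold over all $N$.*

*Proof.* Put $t_n=1/\sigma_n$, $T_n=t_1+\dots+t_n$ and $\theta_n=1+T_n/\gamma$, with $T_0=0$. In one dimension, take $f=0$ and $g'(y)=\min\{y/\gamma,1\}$, so that $X^*=\{0\}$. If $\lambda_{n-1}=1$, then $x_n=y_{n-1}-t_n$. If moreover $x_n\ge\gamma$, then $y_n=x_n$ and $\lambda_n=1$.

Starting from $y_0=\gamma\theta_N$ gives $x_N=\gamma$ and $\mathcal R(x_N)=1$. Starting from $y_0=\gamma\theta_{N-1}$ gives $x_N=\gamma-t_N$ and $\mathcal R(x_N)=|1-t_N/\gamma|$. Hence

$$E_N\ge\frac1{\theta_N},\qquad E_N\ge\frac{t_N/\gamma-1}{\theta_N}.$$

Adding these gives

$$2E_N\ge\frac{t_N}{\gamma\theta_N}=1-\frac{\theta_{N-1}}{\theta_N}.\tag{6.1}$$

In case (a), $T_N\le Nt_N$, and so

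$$1=\frac1{\theta_N}+\frac{T_N}{\gamma\theta_N}\le(2N+1)E_N.$$

For (b), suppose that $\sum_NE_N<\infty$. By (6.1), the infinite product of the ratios $\theta_{N-1}/\theta_N$ is positive, so $\{\theta_N\}$ is bounded. Then $E_N\ge1/\theta_N$ is bounded away from zero, a contradiction. □

Part (a) covers constant penalties, and it covers the rule (1.3) with any fixed initial value and update frequency. Theorem 4.1 therefore cannot be obtained by a sharper analysis of the algorithm in [26].

### 6.3 Conclusions

For convex problems whose second block is smooth or strongly convex, the choice of penalties alone gives the ADMM an $O(1/n^2)$ rate for its primal and dual residuals at the end of each cycle. In the smooth case the same holds for the smallest subgradient of the objective, and that order is optimal. For this measure and predetermined penalties, both the increases of the penalty and the restriction to a subsequence are necessary. We have not optimized the numerical constants or tested the method experimentally.
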